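# Dimension-free performance of the Givens parametrized eigenvector algorithm for one source in white noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Regalia's stochastic gradient algorithm, which estimates a dominant eigenvector through its Givens angles, when the dimension $n$ may exceed the number $N$ of observations by any amount. The observations are independent and Gaussian with covariance $I+\lambda vv^T$. Let $\tau_k$ be the norm of $(v_k,\dots,v_n)$. We assume that $v_1$ is bounded away from zero and that $\tau_k$ has no abrupt drop, and we start from a specified vector. We prove that if $\tau_{K+1}^2\le K/N$, then a geometrically decreasing scalar gain, chosen from $K$ and $N$, gives a squared error $O((K/N)\log^{21}N)$ with high probability, for every $n>K$. No truncation, threshold or penalty is used. For such vectors with polynomially decaying tails, this is the minimax rate up to the logarithmic factor, whereas batch principal component analysis and Oja's rule are inconsistent when $n/N\to\infty$. For a fixed gain, over an explicit range of times, we also prove that Delmas's misadjustment formula holds uniformly in $n$.

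## 1. Introduction

Principal eigenvectors must often be estimated in a dimension $n$ that is large compared with the number $N$ of observations. Three families of methods are relevant here. The first commutes with rotations of the data, and includes batch principal component analysis (PCA) and Oja's rule [11]. Its sample complexity is well understood [1,6], down to exact phase transitions [4,16], and in white noise it grows at least linearly with $n$. The second family escapes this limit by selecting coordinates explicitly, in batch [2,7] or in streaming form [8,16,18]. The third removes the unit norm constraint by a parametrization. Its prototype is the algorithm of Regalia [12], which runs a stochastic gradient on Givens angles.

Delmas [3] derived the asymptotic covariance of this algorithm for fixed $n$ and a gain $\gamma\to0$. For the covariance $I+\lambda vv^T$, with coordinates ordered as in Section 2, his Eqs. (17), (24) and (35) give

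$$
\mathrm E\|q-v\|^2\sim\gamma\,\frac{1+\lambda}{2\lambda}\sum_{k=1}^{n-1}\tau_k^2,\qquad \tau_k^2=\sum_{j\ge k}v_j^2. \tag{1}
$$

For Oja's rule the sum is replaced by $n-1$. The sum in (1) is at most $\sum_k kv_k^2$, so it can remain bounded as $n\to\infty$. This does not yet say anything about high dimension, because (1) is local and lets $\gamma\to0$ first. Moreover, the factors that damp the noise also slow down learning. They vanish at the singular points of the parametrization, and such points can create spurious stationary points [9,17].

We show that the parametrization nevertheless removes the dependence on $n$. Under two regularity conditions on $v$, we obtain the following.

- With a geometrically decreasing gain, the squared error is $K/N$ up to logarithmic factors, for any $K<n$ with $\tau_{K+1}^2\le K/N$ (Result 2). The integer $K$ enters the algorithm only through its scalar gain.
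- With a fixed gain, (1) holds with its exact constant, uniformly in $n$, over an explicit range of times (Result 3).
- For every polynomial decay of $\tau_k$, the rate is minimax up to logarithmic factors, including in dimensions where the first family is inconsistent (Result 4).

Keeping only $K$ coordinates and applying PCA also gives an error of order $K/N$. What is new is that the unmodified recursion, acting on all $n$ coordinates, does so by itself. We know of no earlier guarantee of this kind for an eigenvector recursion in white noise without explicit regularization. The idea that a parametrization can regularize gradient descent is known from sparse regression [14] and sequence models [10]. The use of a geometrically decreasing gain to improve the last iterate comes from least squares [5].

Section 2 gives the algorithm and the hypotheses. Section 3 shows that the angles converge block after block, and Section 4 evaluates the error. Section 5 treats polynomial decay and the lower bounds.

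We write $e_k$ for the coordinate vectors, $a^{\ge k}$ for the vector $a$ with its first $k-1$ entries set to zero, and $\ell=\log N$. Positive constants $c,C$ and the terms $O(\cdot)$, $o(\cdot)$ depend only on the parameters $\lambda,\delta$ below, and never on $n,K,v$ or the gains. All results are for $N\ge N_0(\lambda,\delta)$.

## 2. Parametrization of the problem

Let $x_0,x_1,\dots$ be independent $\mathcal N(0,I+\lambda vv^T)$ vectors in $\mathbb R^n$, with $\lambda>0$, $\|v\|=1$ and $v_1\ge0$. For angles $\theta_1,\dots,\theta_{n-1}$, put $u_n=e_n$ and

$$
u_k=\sin\theta_k\,e_k+\cos\theta_k\,u_{k+1},\qquad h_k=\cos\theta_k\,e_k-\sin\theta_k\,u_{k+1}. \tag{2}
$$

The estimate of $v$ is $q=u_1$. Let $r_{m,k}=\prod_{j=m}^{k-1}\cos\theta_j$ and $r_k=r_{1,k}$. The vectors $u_m,h_m,\dots,h_{n-1}$ form an orthonormal basis of $\mathrm{sp}\{e_m,\dots,e_n\}$, and for $k\ge m$,

$$
u_m^{\ge k}=r_{m,k}u_k,\qquad \partial u_m/\partial\theta_k=r_{m,k}h_k. \tag{3}
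$$

The stochastic gradient algorithm for $\frac12(q^Tx)^2$ is

$$
\theta_k(t+1)=\theta_k(t)+\gamma_t\,r_k\,(h_k^Tx_t)(q^Tx_t),\qquad 1\le k<n, \tag{4}
$$

with the right side evaluated at $\theta(t)$. This is the first stage of Eq. (6) of [3], with the coordinates numbered in reverse order. We do not restrict the range of the angles. We take

$$
\theta(0)=(\pi/4,0,\dots,0),\qquad \gamma_t=\gamma e^{-\mu t/N},\quad 0\le\mu\le\ell, \tag{5}
$$

so that $q(0)=(e_1+e_n)/\sqrt2$. The case $\mu=0$ is that of a fixed gain.

Fix $\delta\in(0,1)$. We assume the following, for some integer $K$ with $1\le K<n$.

- **(H1)** $v_1\ge\delta$.
- **(H2)** $\gamma K\le\ell^{-12}$ and $\gamma N\tau_{K+1}^2\le\ell^{-4}$.
- **(H3)** $\tau_{k+1}\ge\delta\tau_k$ whenever $\gamma N\tau_{k+1}^2\ge1$.

Hypothesis (H3) says that a single coordinate does not carry almost all of the remaining energy, unless what follows it is negligible. It allows arbitrary signs, long runs of zeros, and polynomial or exponential decay.

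The proofs use the scales

$$
\eta=\ell^{-3},\qquad \varepsilon_0^2=\frac{\ell^{-4}}{\gamma N},\quad \varepsilon_1^2=\frac{\ell^{2}}{\gamma N},\quad \varepsilon_2^2=\frac{\ell^{8}}{\gamma N},\quad \varepsilon_3^2=\frac{\ell^{9}}{\gamma N}. \tag{6}
$$

We assume $\varepsilon_3\le1$, since the bound of Result 2 is trivial otherwise. Then $K\le N$ and $\varepsilon_0^2\ge1/N$.

## 3. Convergence of the coupled angles

The angles from index $m$ onwards perform a gradient ascent for the tail $v^{\ge m}$, at a speed proportional to $r_m$. We follow all these nested ascents together.

*Nested algorithms.* Let $b=(v_1,\dots,v_K,0,\dots,0)^T$ and $\beta_k=\|b^{\ge k}\|$. By (H2), $\|v-b\|\le\varepsilon_0$, so $\beta_k\le\tau_k\le\beta_k+\varepsilon_0$. Let $L$ and $M$ be the last indices with $\beta_L\ge\varepsilon_1$ and $\beta_M\ge\varepsilon_2$. Then $1\le M\le L\le K$, and (H3) gives

$$
\tau_k\le 2\beta_{k+1}/\delta\qquad(k<L). \tag{7}
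$$

For $m\le L$, put $\hat b_m=b^{\ge m}/\beta_m$ and $y_m=\hat b_m^Tu_m$. This overlap depends only on $\theta^{(m)}=(\theta_m,\dots,\theta_K)$. Let $g_m$ be its gradient. At $\theta^{(m)}=0$ we have $y_m=0$ and $g_m=\hat b_m$, where $\hat b_m$ is identified with its entries $m,\dots,K$. Appendix A shows that everywhere

$$
\|g_m\|\le1,\qquad\|\nabla^2y_m\|\le3. \tag{8}
$$

Write $s=v^Tq$, and let $\Delta$ denote a one-step increment. Then

$$
\Delta\theta_k=\lambda\gamma_t\,s\,r_k\,v^Th_k+\xi_k(t), \tag{9}
$$

where $\xi_k(t)$ is a martingale difference. By (3) and the orthonormality of the $h_k$,

$$
\Delta\theta^{(m)}=\alpha_m(g_m+f_m)+\xi^{(m)},\qquad \alpha_m=\lambda\gamma_t\,s\,r_m\beta_m,\qquad \|f_m\|\le\varepsilon_0/\beta_m. \tag{10}
$$

Here $f_m$ is the contribution of $v-b$. Its bound holds whatever the angles beyond $K$ are, and we shall never need to control those angles.

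*Control of the noise.* For $0\le t'<t\le N$, let

$$
R_m(t',t)=\sum_{t'\le j<t}\gamma_j\big(r_m(j)^2+\varepsilon_0^2\big).
$$

Appendix B gives an event $\mathcal E$ of probability at least $1-1/N$ on which, for every such time interval and all $k\le K$, $m\le L$,

$$
\Big|\sum\xi_k\Big|\le C\ell\sqrt{\gamma_{t'}R_k},\qquad \Big|\sum g_m^T\xi^{(m)}\Big|\le C\ell\sqrt{\gamma_{t'}R_m}. \tag{11}
$$

We work on $\mathcal E$. Apply (11) also to single steps, and use $\gamma K\le\ell^{-12}$ and $|r_k|\le|r_m|$ for $k\ge m$. This gives

$$
\Big\|\sum\xi^{(m)}\Big\|\le C\ell^{-5}\sqrt{R_m},\qquad \sum\|\Delta\theta^{(m)}\|^2\le C\ell^{-10}R_m,\qquad \|\Delta\theta^{(1)}\|\le C\ell^{-11}. \tag{12}
$$

If $\alpha_m\ge0$ on the interval, Taylor's formula and (8)–(12) yield

$$
y_m(t)-y_m(t')\ge\frac12\sum\alpha_m\Big(\|g_m\|^2-\frac{\varepsilon_0^2}{\beta_m^2}\Big)-C\ell^{-5}\sqrt{R_m}-C\ell^{-10}R_m. \tag{13}
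$$

*Blocks and settling times.* Put $m_0=1$, and let $m_{i+1}$ be the first $k$ with $\beta_k\le\beta_{m_i}/2$. Let $m_p$ be the last of these indices that is at most $M$. Then $p\le\ell$, and (7) gives $\beta_{m_{i+1}}\ge\delta\beta_{m_i}/4$ for $i<p$. With a constant $C_1$ to be chosen in Step 4, define

$$
T_0=0,\qquad T_{i+1}=T_i+\Big\lceil\frac{C_1\ell^6}{\gamma\beta_{m_i}^2}\Big\rceil\qquad(0\le i\le p).
$$

Summing a geometric series gives $T_{p+1}\le N/(2\ell)$. Note that $\gamma_t\ge\gamma/e$ for $t\le N/\ell$. Set $U_k=T_{i+1}$ if $k\le M$ and $m_i\le k<m_{i+1}$, and $U_k=\infty$ if $M<k\le L$.

Put $\rho=\delta/100$, $\vartheta=\arctan(8/(\rho\delta))$ and $c_0=\frac12\cos\vartheta\le\delta/10$. We prove by induction on $t\le N$ that

- **(I1)** $s(t)\ge\delta/2$;
- **(I2)** $\cos\theta_k(t)\ge c_0$ for $k<L$;
- **(I3)** $y_{m_i}(t)\ge1-2\eta$ whenever $T_{i+1}\le t$.

These hold at $t=0$. Suppose that they hold at all times before $t$. In particular, $\alpha_m>0$ at those times for all $m\le L$.

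*Step 1: consequences of the induction hypothesis.* If $y_{m_i}\ge1-2\eta$, then $\|u_{m_i}-\hat b_{m_i}\|\le2\sqrt\eta$. Restricting to the coordinates from $k$ onwards gives

$$
\big\|r_{m_i,k}u_k-(\beta_k/\beta_{m_i})\hat b_k\big\|\le2\sqrt\eta .
$$

For $m_i\le k\le\min(m_{i+1},M)$ we have $\beta_k/\beta_{m_i}\ge\delta/4$ and $r_{m_i,k}>0$. Hence $r_{m_i,k}=(1+O(\sqrt\eta))\beta_k/\beta_{m_i}$ and $y_k\ge1-C\eta$. Multiplying over the $O(\ell)$ blocks, we get at every time $j<t$

$$
\begin{aligned}
&r_{m_i}=(1+O(\ell^{-1/2}))\beta_{m_i}&&\text{if } j\ge T_i,\\
&r_k=(1+O(\ell^{-1/2}))\beta_k,\quad y_k\ge1-C\eta&&\text{if } j\ge U_k .
\end{aligned} \tag{14}
$$

It follows that

$$
R_m(0,j)\le C\ell^8\qquad\text{for } m\le L,\ j\le\min(t,U_m). \tag{15}
$$

Indeed, on an interval $[T_i,T_{i+1})$ preceding $U_m$ we have $r_m\le r_{m_i}\le2\beta_{m_i}$, so each such interval contributes $O(\ell^6)$. Times after $T_{p+1}$ occur only if $M<m\le L$. In that case (7) gives $r_m\le r_M\le2\beta_M\le C\varepsilon_2$, and those times contribute $O(\gamma N\varepsilon_2^2)=O(\ell^8)$.

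In the same range, the Cauchy–Schwarz inequality gives

$$
\frac{\varepsilon_0^2}{\beta_m^2}\sum\alpha_m\le\frac{\lambda\varepsilon_0^2}{\varepsilon_1}\sqrt{\gamma NR_m}\le\frac C\ell .
$$

Thus (13) becomes

$$
y_m(j)\ge y_m(0)+\frac12\sum_{j'<j}\alpha_m\|g_m\|^2-o(1)\qquad(j\le\min(t,U_m)). \tag{16}
$$

*Step 2: each tail has a large gradient or a positive overlap.* Let $2\le m\le L$, and consider times $j\le\min(t,U_m)$. Let $\sigma_m$ be the first time at which $\|\theta^{(m)}\|\ge\rho$, and put $A_m(j)=\sum_{j'<j}\alpha_m(j')$.

Before $\sigma_m$, (8) gives $\|g_m-\hat b_m\|\le3\rho$. By (10), (12) and (15),

$$
\|\theta^{(m)}(j)-A_m(j)\hat b_m\|\le4\rho A_m(j)+o(1)\qquad(j\le\sigma_m).
$$

Therefore $A_m(j)\le2\rho$ for $j\le\sigma_m$. If $\sigma_m$ is reached, then also $A_m(\sigma_m)\ge0.9\rho$, and (16) gives $y_m(j)\ge\rho/3$ for $j\ge\sigma_m$. After $U_m$ we can use (14) instead. At every time before $t$ we thus have

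$$
\|g_m\|\ge\tfrac12\quad\text{or}\quad y_m\ge\rho/3\qquad(2\le m\le L). \tag{17}
$$

*Step 3: proof of (I1) and (I2).* If $t\le U_1$, then (16) gives $y_1(t)\ge\delta/\sqrt2-o(1)$, and (I1) follows from $s\ge\beta_1y_1-\varepsilon_0$. If $t>U_1$, it follows from (I3) at time $t-1$ and the one-step bound in (12).

Let $k<L$. If $t>U_{k+1}$, then (14) and (7) give $\cos\theta_k=r_{k+1}/r_k\ge\delta/4$ at time $t-1$, and (I2) follows from (12).

Suppose now that $t\le U_{k+1}$. Since $R_k\le R_{k+1}/c_0^2$, (11) and (15) show that the sum of $\xi_k$ over any interval in $[0,t)$ is $o(1)$. As long as $|\theta_k|\le1$, the drift in (9) is bounded in absolute value by

$$
\lambda\gamma_j\,s\,r_k\tau_k=\frac{\alpha_{k+1}\tau_k}{\beta_{k+1}\cos\theta_k}\le\frac{4\alpha_{k+1}}{\delta}.
$$

Up to time $\min(t,\sigma_{k+1})$, we therefore have $|\theta_k|\le\pi/4+8\rho/\delta+o(1)<1$.

From time $\sigma_{k+1}$ onwards, Step 2 and (7) give $v^Tu_{k+1}\ge\rho\beta_{k+1}/3-\varepsilon_0\ge\rho\delta\tau_k/8$. Since

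$$
v^Th_k=v_k\cos\theta_k-(v^Tu_{k+1})\sin\theta_k,
$$

the drift points towards zero whenever $\vartheta\le|\theta_k|<\pi/2$. Summing (9) from the last time at which $|\theta_k|\le\vartheta$ gives $|\theta_k(t)|\le\vartheta+o(1)$. This proves (I2).

*Step 4: proof of (I3).* Appendix C shows that (I2) and (17) imply

$$
\|g_m\|^2\ge c\eta^2\qquad\text{if } m\le M\text{ and }-\tfrac12\le y_m\le1-\eta. \tag{18}
$$

Let $m=m_i$ with $T_{i+1}\le t$. By (16) and (I3), $y_m\ge-\frac12$ at all earlier times. Consider an interval in $[T_i,t)$ on which $y_m\le1-\eta$, and let $X=\beta_m^2\sum\gamma_j$ over that interval. By (14) and (I1), $R_m\le5X$ and $\sum\alpha_m\ge cX$. By (13) and (18), the increase of $y_m$ over the interval is at least

$$
c\ell^{-6}X-C\ell^{-5}\sqrt X\ \ge\ c'\ell^{-6}X-C\ell^{-4},
$$

where $c'>0$ does not depend on $C_1$.

Choose $C_1>3e/c'$. If $y_m\le1-\eta$ throughout $[T_i,t)$, then $X\ge C_1\ell^6/e$ and the increase exceeds $2$, which is impossible. So there is a last time in $[T_i,t]$ at which $y_m>1-\eta$. The next step loses at most $C\ell^{-11}$, and the remaining steps together lose at most $C\ell^{-4}$. Hence $y_m(t)\ge1-2\eta$.

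The induction is complete. Since $\varepsilon_0\le\eta\beta_k$ for $k\le M$, (14) gives the following.

**Result 1.** *Assume (H1)–(H3) and $\gamma N\ge\ell^9$. On $\mathcal E$, for all $N/(2\ell)\le t\le N$ and $k\le M$,*

$$
r_k=(1+O(\ell^{-1/2}))\tau_k,\qquad 0\le\tau_k-v^Tu_k\le C\eta\tau_k. \tag{19}
$$

## 4. Performance analysis

### 4.1. Recursion for the error of each angle

Let $J$ be the last index with $\tau_J\ge\varepsilon_3$. Then $1\le J\le M$. For $k\le J$, define $\theta_k^*\in[-\pi/2,\pi/2]$ by $\sin\theta_k^*=v_k/\tau_k$, so that $\cos\theta_k^*=\tau_{k+1}/\tau_k$. Let $\phi_k=\theta_k-\theta_k^*$, reduced to $(-\pi,\pi]$, and let $d_k=\tau_k-v^Tu_k\ge0$. From (2),

$$
d_k=\tau_k(1-\cos\phi_k)+d_{k+1}\cos\theta_k,\qquad v^Th_k=-\tau_k\sin\phi_k+d_{k+1}\sin\theta_k. \tag{20}
$$

Consider times $t\ge N/(2\ell)$. For $k\le J$ we have $d_{k+1}=o(\tau_k)$. This follows from (19) if $k<M$, and from $d_{M+1}\le2\tau_{M+1}\le4\varepsilon_2$ if $k=M$. Hence $\phi_k=o(1)$ by (19) and (20). Also $s=1-d_1=1-o(1)$.

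Since $|\sin\theta_k-v_k/\tau_k|\le|\phi_k|$, Eq. (9) becomes

$$
\begin{gathered}
\phi_k(t+1)=(1-a_t)\phi_k(t)+a_tF_t+\xi_k(t),\\
a_t=(1+o(1))\lambda\gamma_t\tau_k^2,\qquad |F_t|\le C|v_k|\,d_{k+1}(t)/\tau_k^2 .
\end{gathered} \tag{21}
$$

Here $a_t$ and $F_t$ depend on $k$ and are functions of $\theta(t)$.

Put $Z_k=\varepsilon_3^2+\sum_{i=k}^J\tau_i^2\phi_i^2$. We have $|r_{J+1}|\le C(\tau_{J+1}+\tau_J|\phi_J|)$ and $d_{J+1}\le2\varepsilon_3$. Iterating the first identity in (20) therefore gives, for $k\le J$,

$$
r_kd_k=\sum_{i=k}^Jr_i\tau_i(1-\cos\phi_i)+O\big(\varepsilon_3^2+\varepsilon_3\tau_J|\phi_J|\big)\le CZ_k. \tag{22}
$$

In particular, $\|q-v\|^2=2d_1\le CZ_1$. Combining (22) with (19), we bound the forcing term of (21) through

$$
d_{k+1}^2\le C\eta Z_k\quad(k<J),\qquad d_{J+1}^2\le4\varepsilon_3^2. \tag{23}
$$

### 4.2. Error of the eigenvector

Fix $k\le J$ and $N/(2\ell)\le t_0<t\le N$. Put

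$$
P_j=\prod_{j\le i<t}(1-a_i),\qquad \pi_j=a_jP_{j+1},\qquad \Xi_j=\sum_{j\le i<t}\xi_k(i),\qquad X_j=\tau_k^2\sum_{j\le i<t}\gamma_i .
$$

Solving (21) and summing by parts gives

$$
\phi_k(t)=P_{t_0}\big(\phi_k(t_0)+\Xi_{t_0}\big)+\sum_{t_0\le j<t}\pi_j(F_j+\Xi_j). \tag{24}
$$

The weights $P_{t_0}$ and $\pi_j=P_{j+1}-P_j$ are nonnegative and sum to one. Since $P_j\le e^{-cX_j}$, the total weight of the indices with $X_j\ge x$ is at most $Ce^{-cx}$. The weighted means of $X_j$ and $X_j^2$ are therefore bounded.

By (11), $\Xi_j^2\le C\ell^2\gamma_jX_j$. By (5), $\gamma_i-\gamma_{i+1}\le\gamma_i\ell/N$, so

$$
\gamma_j\tau_k^2\le\gamma_t\tau_k^2+(\ell/N)X_j .
$$

Jensen's inequality applied to (24) now gives

$$
\tau_k^2\phi_k(t)^2\le Ce^{-cX_{t_0}}+C\ell^2\Big(\gamma_t\tau_k^2+\frac\ell N\Big)+C\frac{v_k^2}{\tau_k^2}\sum_j\pi_j\,d_{k+1}(j)^2. \tag{25}
$$

To close this system of inequalities, define

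$$
\Phi_k=\sum_{i=k}^K\tau_i^2,\qquad W_k(t)=\varepsilon_3^2+\ell^2\gamma_t\Phi_k,\qquad Y(t_0)=\max_{t_0\le t\le N}\ \max_{k\le J}\frac{Z_k(t)}{W_k(t)}.
$$

Since $\Phi_k\le K\tau_k^2$ and $K\ell^3/N\le\varepsilon_3^2$, we have $W_k(j)\le(1+X_j)W_k(t)$. By (23), the last sum in (25) is at most $C\eta Y(t_0)W_k(t)$ for $k<J$, and at most $4\varepsilon_3^2$ for $k=J$. Moreover,

$$
\sum_{k<J}\frac{v_k^2}{\tau_k^2}\le\sum_{k<J}\log\frac{\tau_k^2}{\tau_{k+1}^2}\le\ell .
$$

Let $D=\lceil N/\ell^7\rceil$ and suppose that $t_0+D\le N/\ell$. For $t\ge t_0+D$ we have $X_{t_0}\ge\ell^2/e$, so the first terms of (25) add up to $o(\varepsilon_3^2)$. Summing (25) over the indices from $k$ to $J$, and using that $W_k$ is nonincreasing in $k$, we obtain

$$
Y(t_0+D)\le C+C\eta\ell\,Y(t_0)\le C+\tfrac12Y(t_0).
$$

At $t_0=\lceil N/(2\ell)\rceil$ we have the trivial bound $Y(t_0)\le2N^2$. After $\lceil3\ell\rceil$ iterations, which end before time $N/\ell$, we reach $Y\le C$. This proves our main result.

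**Result 2.** *Under (H1)–(H3), with probability at least $1-1/N$, the algorithm (4), (5) satisfies*

$$
\|q(t)-v\|^2\le C\Big(\frac{\ell^9}{\gamma N}+\ell^2\gamma_t\sum_{k=1}^K\tau_k^2\Big)\qquad\text{for all } N/\ell\le t\le N. \tag{26}
$$

*In particular, let $1\le K<n$. Suppose that $v_1\ge\delta$, that $\tau_{K+1}^2\le K/N$, and that $\tau_{k+1}\ge\delta\tau_k$ whenever $\tau_{k+1}^2>K/N$. With the gains $\gamma_t=N^{-t/N}/(K\ell^{12})$, we have with probability at least $1-1/N$*

$$
\|q(N)-v\|^2\le C\,\frac KN\,\log^{21}N. \tag{27}
$$

*The constant $C$ depends only on $\lambda$ and $\delta$.*

The bound (27) is (26) with $\gamma=1/(K\ell^{12})$, $\mu=\ell$ and $t=N$.

### 4.3. Fixed gain

Let $\mu=0$, and assume in addition that $\gamma^2N\ge\ell^{10}$. Then $\varepsilon_3^2\le\gamma/\ell$. Since $\Phi_1\ge1$, both $\varepsilon_3^2$ and $1/N$ are $o(\gamma\Phi_1)$.

Take $t_0=\lceil N/\ell\rceil$, and define the noise part of (21) by

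$$
\psi_k(t_0)=0,\qquad \psi_k(t+1)=(1-a_t)\psi_k(t)+\xi_k(t).
$$

We first show that the rest of $\phi_k$ is negligible on $\mathcal E$. For $k<J$ and $t\ge t_0$, (19), (22) and $Y\le C$ give

$$
d_{k+1}^2\le C\min\Big(\eta W_{k+1},\ \frac{W_{k+1}^2}{\tau_{k+1}^2}\Big)\le C\big(\eta\varepsilon_3^2+\ell^{-8}\gamma\Phi_1\big).
$$

For the last inequality, use the first bound when $\varepsilon_3^2$ is the larger term of $W_{k+1}$, and the second otherwise. Estimating the initial and forcing terms of (24) as before, we get

$$
\sum_{k\le J}\tau_k^2\big(\phi_k(N)-\psi_k(N)\big)^2=o(\gamma\Phi_1).
$$

We next evaluate $\psi_k$. By the Gaussian fourth moment formula, the conditional variance of $\xi_k(t)$ is

$$
\gamma^2r_k^2\Big[\big(1+\lambda(v^Th_k)^2\big)(1+\lambda s^2)+\lambda^2s^2(v^Th_k)^2\Big].
$$

On $\mathcal E$, this equals $(1+o(1))(1+\lambda)\gamma^2\tau_k^2$, by (19) and (20).

Consider the first time after $t_0$ at which this estimate or the estimate of $a_t$ in (21) fails. It is a stopping time. From then on, replace $a_t$ by $\lambda\gamma\tau_k^2$, and replace the $\xi_k(t)$ by independent centred Gaussian variables of variance $(1+\lambda)\gamma^2\tau_k^2$. This leaves $\psi_k$ unchanged on $\mathcal E$, and gives

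$$
\mathrm E\psi_k(t+1)^2=\big(1-(2+o(1))\lambda\gamma\tau_k^2\big)\mathrm E\psi_k(t)^2+(1+o(1))(1+\lambda)\gamma^2\tau_k^2 .
$$

Since $\gamma\tau_k^2(N-t_0)\ge\ell^9/2$, we obtain $\mathrm E\psi_k(N)^2=(1+o(1))\gamma(1+\lambda)/(2\lambda)$.

Expanding the fourth power in the same way gives

$$
\mathrm E\psi_k(t+1)^4\le(1-c\gamma\tau_k^2)\,\mathrm E\psi_k(t)^4+C\gamma^3\tau_k^2,
$$

so $\mathrm E\psi_k^4\le C\gamma^2$. The complement of $\mathcal E$ thus contributes $O(\gamma/\sqrt N)$ to $\mathrm E\psi_k(N)^2$, and at most $4/N$ to $\mathrm E\|q(N)-v\|^2$. Finally, $\sum_{J<k\le K}\tau_k^2\le K\varepsilon_3^2=o(1)$. Substitution in (22) with $k=1$ proves the following.

**Result 3.** *Assume (H1)–(H3), a fixed gain $\gamma$, and $\gamma^2N\ge\ell^{10}$. As $N\to\infty$, uniformly in $n$, $K$, $v$ and $\gamma$,*

$$
\mathrm E\|q(N)-v\|^2=(1+o(1))\,\gamma\,\frac{1+\lambda}{2\lambda}\sum_{k=1}^K\tau_k^2. \tag{28}
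$$

## 5. Special case of polynomially decaying eigenvectors

For $\nu>0$ and $A\ge1$, let $\mathcal V$ be the set of unit vectors in $\mathbb R^n$ such that

$$
v_1\ge\delta,\qquad \tau_k\le Ak^{-\nu}\quad(k\le n),\qquad \tau_{k+1}\ge\delta\tau_k\quad(k<n).
$$

We take $\delta\le\min(2^{-\nu},\sqrt{1-4^{-\nu}})$, so that the profile $\tau_k=k^{-\nu}$ is allowed. In this section, constants and $N_0$ may also depend on $\nu$ and $A$.

The choice $K=\lceil(A^2N)^{1/(2\nu+1)}\rceil$ satisfies $\tau_{K+1}^2\le K/N$ on $\mathcal V$. Part (a) below then follows from (27). Parts (b) and (c) use standard information arguments, given in Appendix D.

**Result 4.** *There are constants $c,C$ such that the following hold for all $n\ge CN^{1/(2\nu+1)}$.*

*(a) With this $K$ and the gains used in (27),*

$$
\sup_{v\in\mathcal V}\mathrm E\|q(N)-v\|^2\le CN^{-2\nu/(2\nu+1)}\log^{21}N.
$$

*(b) Every estimator $\hat q$ based on $N$ observations satisfies*

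$$
\sup_{v\in\mathcal V}\mathrm E\|\hat q-v\|^2\ge cN^{-2\nu/(2\nu+1)}.
$$

*(c) Let $\hat q$ be a unit vector estimator that commutes, in law and up to sign, with all orthogonal maps fixing $q(0)$. Then for every $v$,*

$$
\mathrm E|v^T\hat q|\le|v^Tq(0)|+\sqrt{\frac{2\lambda N+2}{n-1}}.
$$

Part (c) covers batch PCA. It also covers Oja's rule with any gain sequence, started uniformly at random or at the same vector $q(0)$. On $\mathcal V$ we have $|v^Tq(0)|\le(1+An^{-\nu})/\sqrt2$. When $N\to\infty$ and $n/N\to\infty$, the mean overlap of these methods with $v$ is therefore at most $1/\sqrt2+o(1)$, while that of the Givens algorithm tends to one.

For a fixed gain, let $\nu>1/2$ and $\gamma=N^{-a}$ with $1/(2\nu+1)<a<1/2$. Result 3 applies with $K=\lfloor1/(\gamma\ell^{12})\rfloor$. Uniformly in $v\in\mathcal V$ and $n>K$, it gives

$$
\mathrm E\|q(N)-v\|^2=(1+o(1))\,\gamma\,\frac{1+\lambda}{2\lambda}\sum_{k=1}^nkv_k^2 .
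$$

Thus the mean position of the energy of $v$ takes the place of the dimension in the misadjustment.

## 6. Conclusion

For one source in white noise and independent observations, the Givens parametrization regularizes the eigenvector estimate. Under (H1)–(H3), the error bounds do not depend on the dimension. A geometrically decreasing gain attains the minimax rate on $\mathcal V$ up to logarithmic factors. A fixed gain has the misadjustment predicted in [3] over the range of times covered by Result 3.

The result has limits. The coordinates must be ordered so that $v$ decays, and the best gain depends on that decay. The logarithmic powers are not optimized and are too large to guide a numerical choice of gain. For a given fixed gain, (H2) bounds the time horizon. We have not treated several sources or correlated observations, and we do not know whether (H3) can be removed.

## Appendix A. Proof of the relation (8)

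The gradient bound follows from (3) and the orthonormality of the $h_k$. We have $\partial h_k/\partial\theta_k=-u_k$, and $h_k$ does not depend on $\theta_j$ for $j<k$. The second derivative of $u_m$ in a direction $z$ is therefore

$$
-\sum_kz_k^2\,r_{m,k}u_k+2\sum_kz_k\,(z^T\nabla r_{m,k})\,h_k .
$$

The first sum has norm at most $\|z\|^2$. With the indices $i,j$ running over $[m,k)$,

$$
\|\nabla r_{m,k}\|^2=\sum_j\sin^2\theta_j\prod_{i\ne j}\cos^2\theta_i\le\prod_i(\sin^2\theta_i+\cos^2\theta_i)=1 .
$$

By orthonormality, the second term has norm at most $2\|z\|^2$. Taking the inner product with the unit vector $\hat b_m$ proves (8).

## Appendix B. Proof of the relation (11)

Let $w_j$ be vectors determined by $x_0,\dots,x_{j-1}$, with $\|w_j\|\le1$. Let $\zeta_j$ be $\gamma_j(w_j^Tx_j)(q(j)^Tx_j)$ minus its conditional mean. A product of two Gaussian variables is subexponential [15, Section 2.7], so

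$$
\mathrm E[e^{z\zeta_j}\mid x_0,\dots,x_{j-1}]\le\exp(Cz^2\gamma_j^2\|w_j\|^2)\qquad\text{if }|z|\gamma_j\|w_j\|\le c .
$$

Fix a starting time $t'$ and a number $V>0$. Stop the sum of the $\zeta_j$ just before $\sum\gamma_j^2(\|w_j\|^2+\varepsilon_0^2)$ would exceed $V$. Apply the maximal inequality to the exponential supermartingales with $z=\pm c/\sqrt V$. With probability at least $1-N^{-5}$, the stopped sum never exceeds $C\ell\sqrt V$ in absolute value.

Over any nonempty interval, $\sum\gamma_j^2(\|w_j\|^2+\varepsilon_0^2)$ lies in $[\gamma^2N^{-3},2\gamma^2N]$. Take a union bound over $t'$ and over $O(\ell)$ dyadic values of $V$. With probability at least $1-N^{-3}$, every interval satisfies

$$
\Big|\sum\zeta_j\Big|\le C\ell\Big(\sum\gamma_j^2(\|w_j\|^2+\varepsilon_0^2)\Big)^{1/2}.
$$

Apply this to $w=r_kh_k$ for $k\le K$, and to $w=\sum_{k=m}^K(g_m)_kr_kh_k$ for $m\le L$. The latter vector has norm at most $|r_m|$. There are at most $2N$ such sequences, and the gains are nonincreasing. This proves (11).

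## Appendix C. Proof of the relation (18)

Put $z_k=\hat b_m^Th_k$ and $\kappa=\rho/10$. By (3) and orthonormality,

$$
\sum_{k=m}^Kz_k^2=1-y_m^2\ge\eta,\qquad \|g_m\|^2=\sum_{k=m}^Kr_{m,k}^2z_k^2 .
$$

Let $j$ be the first index in $(m,K]$ with $|r_{m,j}|<\kappa\sqrt\eta$, or $j=K+1$ if there is none. If $\sum_{m\le k<j}z_k^2\ge\kappa^2\eta$, then $\|g_m\|^2\ge\kappa^4\eta^2$, as required.

Otherwise $j\le K$, and

$$
(\beta_j/\beta_m)^2\ge\sum_{k\ge j}z_k^2\ge\eta/2 .
$$

In particular $\beta_j\ge\eta\varepsilon_2=\varepsilon_1$, so $2\le j\le L$.

The unit vector $u_j$ lies in the span of $u_m,h_m,\dots,h_{j-1}$, and $u_j^Tu_m=r_{m,j}$. Hence

$$
\frac{\beta_j}{\beta_m}|y_j|=|\hat b_m^Tu_j|\le|r_{m,j}|+\Big(\sum_{m\le k<j}z_k^2\Big)^{1/2}\le2\kappa\sqrt\eta .
$$

Thus $|y_j|\le3\kappa<\rho/3$, and (17) forces $\|g_j\|\ge\frac12$. By (I2) and the choice of $j$, we have $|r_{m,j}|\ge c_0|r_{m,j-1}|\ge c_0\kappa\sqrt\eta$. Consequently

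$$
\|g_m\|^2\ge r_{m,j}^2\,(\beta_j/\beta_m)^2\,\|g_j\|^2\ge c_0^2\kappa^2\eta^2/8 .
$$

## Appendix D. Proof of Result 4 (b) and (c)

(b) We use Assouad's method [13, Section 2.7]. Start from the nonnegative unit vector with $\tau_k=k^{-\nu}$ for all $k\le n$. Put $K'=\lceil(8\lambda\nu N)^{1/(2\nu+1)}\rceil$, with $n>2K'$, and give arbitrary signs to the coordinates $K'<k\le2K'$. All these vectors belong to $\mathcal V$.

If $v$ and $v'$ differ only in the sign of coordinate $k$, the Kullback–Leibler divergence between the two laws of the sample is

$$
\frac{N\lambda^2\big(1-(v^Tv')^2\big)}{2(1+\lambda)}\le2\lambda Nv_k^2\le\frac12,
$$

because $v_k^2\le2\nu k^{-2\nu-1}$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under uniformly random signs, any estimator therefore gets each sign wrong with probability at least $1/4$. Its mean squared error is at least

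$$
\frac14\sum_{K'<k\le2K'}v_k^2\ge c\,(K')^{-2\nu}.
$$

(c) Write $v=a\,q(0)+\sqrt{1-a^2}\,w$, with $w$ a unit vector orthogonal to $q(0)$. By the symmetry of the estimator, $\mathrm E(w^T\hat q)^2$ does not depend on $w$. We may thus take $w$ uniform on the unit sphere of $q(0)^\perp$.

Let $P$ be the joint law of $w$, the sample and $\hat q$. Let $Q$ be the corresponding law when the sample is pure noise, independent of $w$. Then

$$
\mathrm{KL}(P\|Q)=\frac N2\big(\lambda-\log(1+\lambda)\big)\le\frac{N\lambda}2 .
$$

Under $Q$, the moments of $(n-1)(w^T\hat q)^2$ are at most those of a $\chi_1^2$ variable. So $f=(n-1)(w^T\hat q)^2/4$ satisfies $\mathrm E_Qe^f\le\sqrt2$. The entropy inequality $\mathrm E_Pf\le\mathrm{KL}(P\|Q)+\log\mathrm E_Qe^f$ gives

$$
\mathrm E(w^T\hat q)^2\le\frac{2\lambda N+2}{n-1}.
$$

The claim follows from $|v^T\hat q|\le|a|+|w^T\hat q|$.
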